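# Complex Weights Save States in Diagonal Multiset Automata Even When All Eigenvalues Are Real

Claude

*Autonomous unpublished manuscript*

## Abstract

Any weighted multiset automaton can be approximated by automata with complex diagonal transition matrices, at the cost of extra states. Complex weights are needed when the automaton has non-real eigenvalues. We ask whether they can be removed for free when all its eigenvalues are real, and show that they cannot. (1) For every $s\ge25$, we construct a real acyclic multiset automaton, over a large alphabet, that gives nonzero weight only to multisets of size $s$. It has $d$ states and is a limit of complex diagonalizable automata with $d$ states, but real diagonal automata need more than $sd/101$ states to approximate it arbitrarily well. (2) This dependence on $s$ is optimal up to a constant: for automata with real eigenvalues and nilpotency depth $s$, a factor of $2s+1$ always suffices. The main step is a lower bound on the real border rank of random tensors.

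## 1 Introduction

Many neural networks for unordered data encode each element separately and combine the encodings with a commutative operation (Zaheer et al., 2017). DeBenedetto & Chiang (2020) view this as running a weighted automaton whose transition matrices commute. They prove that, after adding states, the matrices can be made *approximately simultaneously diagonalizable* (ASD) over $\mathbb C$. So elementwise multiplication of complex vectors can approximate any such automaton.

Their examples use complex numbers to represent cycles, as in counting modulo 3 or 10. A cycle has non-real eigenvalues, which no small perturbation removes. This suggests an improvement of their theorem: if all eigenvalues are real, and in particular if the automaton is acyclic, perhaps real weights do just as well. Over a one-symbol alphabet, they do.

In this paper, we determine, up to a constant factor, the worst-case cost of this improvement in terms of *depth*. For acyclic automata, the depth is at most the length of the longest path.

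- If the eigenvalues are real and the depth is $s$, replacing complex weights by real ones multiplies the number of states by at most $2s+1$ (Section 3).
- For $s\ge25$, a factor greater than $s/101$ can be necessary, even for a function supported on multisets of size $s$ (Section 4). The example has $d\le 2^{O(s^4)}$ states, so the factor is $\Omega((\log d)^{1/4})$. The bound holds however large the real weights are allowed to be.
- For some polynomials of degree $s$ in the symbol counts, the same factor is lost by restricting transition weights either to a bounded real interval or to the unit circle (Section 5).

The closest result in machine learning is due to Ran-Milo et al. (2024), who compare real and complex diagonal state space models, which correspond to unary automata. Their separation in dimension alone uses a non-real eigenvalue, and their other separation involves the magnitude of the weights. We know of no earlier unbounded separation in the number of states for targets with real eigenvalues.

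## 2 Definitions

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$.

### 2.1 Multiset automata

Let $\Sigma$ be an alphabet of $m$ symbols. A multiset is a vector $w\in\mathbb N^\Sigma$, of size $|w|=\sum_a w_a$. For $x\in\mathbb C^\Sigma$, write $x^w=\prod_a x_a^{w_a}$.

**Definition 1.** A *multiset automaton* over $\mathbb K$ with $d$ states consists of a row vector $\lambda$, pairwise commuting $d\times d$ matrices $\mu(a)$ for $a\in\Sigma$, and a column vector $\rho$. It computes
$$f(w)=\lambda\prod_a\mu(a)^{w_a}\rho .$$
Two automata are *equivalent* if they compute the same function. An automaton is *acyclic* if its transition matrices are strictly upper triangular.

The *shifts* of $f$ are the functions $w\mapsto f(w+u)$. The dimension of their span is the *Hankel rank* of $f$, and every automaton for $f$ has at least that many states. The shift operators on the span give an automaton of exactly that size. It is real if $f$ is real. Its eigenvalues occur among those of any other automaton for $f$, because the characteristic polynomial of $\mu(a)$ annihilates the shift by $a$.

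**Definition 2.** Suppose the transition matrices of a real automaton have only real eigenvalues. On each joint generalized eigenspace, write $\mu(a)=p_aI+E(a)$ with $E(a)$ nilpotent. The *depth* is the least $s$ such that, on each of these spaces, every product of $s+1$ matrices $E(a)$ is zero.

The depth is less than the number of states. A real function that vanishes for $|w|>s$ has an acyclic automaton of depth at most $s$, whose states are the multisets of size at most $s$.

### 2.2 Diagonal approximation

A *diagonal* automaton with $N$ states computes a function $\sum_{q=1}^N c_qx_q^w$. We call the vectors $x_q$ its *nodes*. Their entries are its transition weights.

**Definition 3** (after O'Meara & Vinsonhaler, 2006). An automaton is *ASD over $\mathbb K$* if its entries lie in $\mathbb K$ and its tuple of transition matrices is a limit of tuples that are simultaneously diagonalizable over $\mathbb K$. Let $D_{\mathbb K}(f)$ be the least number of states of such an automaton computing $f$.

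DeBenedetto & Chiang's theorem says that $D_{\mathbb C}(f)$ is finite whenever $f$ is computed by a multiset automaton. For $D_{\mathbb R}(f)$ to be finite, $f$ must have an automaton with real eigenvalues.

We say that $f$ is a *limit* of a sequence of automata if their values converge to $f(w)$ for each $w$.

**Lemma 1.** *Let $f$ be a limit of diagonal automata over $\mathbb K$ with $N$ states and uniformly bounded nodes. Along a subsequence, they have equivalent automata of a fixed size at most $N$ such that:*

1. *the parameters $(\lambda,\mu,\rho)$ converge;*
2. *the transition matrices are simultaneously diagonalizable over $\mathbb K$, with joint eigenvalues among the nodes;*
3. *the parameters are real if the diagonal automata compute real-valued functions.*

*Consequently, $D_{\mathbb K}(f)\le N$ if and only if $f$ is such a limit.*

*Proof.* See Appendix A. ∎

There are only countably many multisets, so a limit of limits is again a limit. We use this without further comment.

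## 3 Removing Complex Weights

### 3.1 Unary automata

Let $|\Sigma|=1$, and let $f$ have a real automaton with real eigenvalues. Take one whose size is the Hankel rank. Its matrix can be triangularized over $\mathbb R$, and a small perturbation makes the diagonal entries distinct. So $D_{\mathbb R}(f)=D_{\mathbb C}(f)$.

### 3.2 General case

**Theorem 2.** *If $f$ is computed by a real multiset automaton with real eigenvalues and depth at most $s$, then*
$$D_{\mathbb R}(f)\le(2s+1)\,D_{\mathbb C}(f).$$

We replace each complex node by real nodes on a small ellipse, using the standard device of averaging over roots of unity.

**Lemma 3.** *Let $y\in\mathbb C^\Sigma$ and $\gamma_0,\dots,\gamma_s\in\mathbb C$. The function equal to $\operatorname{Re}(\gamma_{|w|}y^w)$ for $|w|\le s$, and to zero otherwise, is a limit of real diagonal automata with $2s+1$ states and nodes tending to zero.*

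*Proof.* Let $L=2s+1$ and $\omega=\exp(2\pi i/L)$. For $q\in[L]$ and $\epsilon>0$, set
$$x_q=\epsilon(\omega^qy+\omega^{-q}\bar y),\qquad c_q=\frac1L\sum_{b=0}^s\gamma_b\,\epsilon^{-b}\omega^{-qb}.$$
The nodes are real. Expanding the product gives $x_q^w=\epsilon^{|w|}\sum_{e=-|w|}^{|w|}A_e\omega^{qe}$, where the $A_e$ depend only on $y$ and $w$, and $A_{|w|}=y^w$. Hence
$$\sum_qc_qx_q^w=\sum_{b=0}^s\gamma_b\,\epsilon^{|w|-b}\sum_{e\equiv b\ (\mathrm{mod}\ L)}A_e .$$
The terms with $b<|w|$ tend to zero with $\epsilon$. If $b\ge|w|$, then $0\le b-e\le2s$, so the congruence forces $e=b=|w|$. Replacing each $c_q$ by its real part finishes the proof. ∎

We also need to treat the eigenvalues one at a time. Regard a function $f$ as a linear functional on polynomials in variables $z_a$, by sending $z^w$ to $f(w)$. Say that $f$ is *concentrated at $p\in\mathbb C^\Sigma$* if it vanishes on a power of the ideal $\mathfrak m_p$ generated by the $z_a-p_a$.

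**Lemma 4.** *Let $f=\sum_pf_p$ be a finite sum with $f_p$ concentrated at $p$. Suppose $f$ is a limit of $N$-state diagonal automata in which each node converges. If we keep only the states whose nodes converge to $p$, the limit is $f_p$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* The generalized eigenspaces give $f=\sum_pf_p$, where $p$ and $f_p$ are real and $f_p$ vanishes on $\mathfrak m_p^{s+1}$. Apply Lemma 1, pass to a subsequence with convergent nodes, and apply Lemma 4. Each $f_p$ is then a limit of complex diagonal automata with $N_p$ states, where $\sum_pN_p\le D_{\mathbb C}(f)$.

Fix $p$. A real translation of the variables $z$ translates all nodes and preserves convergence, so we may assume $p=0$. Then $f_p(w)=0$ for $|w|>s$. Take real parts of the approximating sums $\sum_qc_qx_q^w$, and set their values to zero for $|w|>s$. The resulting functions still converge to $f_p$. By Lemma 3, each is a limit of real diagonal automata with $(2s+1)N_p$ states and nodes tending to zero.

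Translate back, sum over $p$, and apply Lemma 1. ∎

The most obvious candidate for a matching lower bound fails.

**Example 1.** Let $\Sigma=\{\mathtt a,\mathtt b\}$ and $s\ge2$. Let $f(w)=\operatorname{Re}(i^{w_{\mathtt b}})$ if $|w|=s$, and $f(w)=0$ otherwise.

On multisets of size $s$, the two nodes $(1,\pm i)$ suffice, whereas approximation by real nodes takes at least $s$. To see this, note that any $s-1$ real nodes are annihilated by a product of $s-1$ real linear forms of unit norm. In the limit we would get such a product $Q$ with $f(z_{\mathtt a}Q)=f(z_{\mathtt b}Q)=0$. That means $Q(1,i)=0$, but no nonzero real linear form vanishes at $(1,i)$.

However, $f$ must also vanish on the other multisets. Its shifts by multisets of size $e$ span two dimensions for $0<e<s$, and one for $e=0$ and $e=s$. So its Hankel rank is $2s$, and Lemma 3 gives
$$2s\le D_{\mathbb C}(f)\le D_{\mathbb R}(f)\le2s+1 .$$
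The cost of checking the size has erased the advantage of complex weights.

## 4 Lower Bound

**Theorem 5.** *For every $s\ge25$, there is a real acyclic multiset automaton $M$, with $d\le2^{O(s^4)}$ states over $2^{O(s^3)}$ symbols, such that:*

1. *$M$ gives nonzero weight only to multisets of size $s$;*
2. *$M$ is ASD over $\mathbb C$;*
3. *for some $\delta>0$, every real diagonal automaton with at most $sd/101$ states differs from $M$ by at least $\delta$ on some multiset of size $s$.*

*In particular, the function $f$ computed by $M$ satisfies the hypothesis of Theorem 2, and $D_{\mathbb R}(f)>\frac{s}{101}D_{\mathbb C}(f)$.*

We use so many conjugate pairs of nodes that the cost of checking the size becomes negligible. We then show that each pair still costs $\Omega(s)$ real nodes, even though there are far more pairs than symbols.

### 4.1 Checking the size

**Lemma 6.** *Let $s\ge2$. A real function $h$ that vanishes for $|w|\ge s$ is a limit of real diagonal automata with $2\binom{m+s-2}{s-2}$ states and nodes tending to zero.*

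*Proof.* Choose a set $G\subset\mathbb R^\Sigma$ of $\binom{m+s-2}{s-2}$ points on which no nonzero polynomial of degree at most $s-2$ vanishes. A polynomial of degree at most $s-1$ whose value and gradient vanish on $G$ is zero. So values and first derivatives at $G$ span the dual of the space of these polynomials.

Thus, for $0<\epsilon<1$, there are $c_p\in\mathbb R$ and $b_p\in\mathbb R^\Sigma$, of size $O(\epsilon^{1-s})$, such that
$$h_\epsilon(w)=\epsilon^{|w|}\sum_{p\in G}\bigl(c_pp^w+b_p\cdot\nabla(z^w)(p)\bigr)$$
equals $h(w)$ for $|w|<s$. For each $w$ with $|w|\ge s$, it is $O(\epsilon)$. So $h_\epsilon\to h$. Finally,
$$h_\epsilon(w)=\lim_{\eta\to0}\sum_{p\in G}\Bigl((c_p-\eta^{-1})(\epsilon p)^w+\eta^{-1}(\epsilon p+\epsilon\eta b_p)^w\Bigr),$$
which uses two nodes for each point of $G$. ∎

For $y_1,\dots,y_K\in\mathbb C^\Sigma$, define
$$f_y(w)=\begin{cases}\operatorname{Re}\sum_{j=1}^Ky_j^w&\text{if }|w|=s,\\0&\text{otherwise.}\end{cases}$$

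**Proposition 7.** *For $s\ge2$, the function $f_y$ is computed by a real acyclic automaton that is ASD over $\mathbb C$ and has at most $2K+2\binom{m+s-2}{s-2}$ states.*

*Proof.* The function $\frac12\epsilon^{-s}\sum_j\bigl((\epsilon y_j)^w+(\epsilon\bar y_j)^w\bigr)$ uses $2K$ states. As $\epsilon\to0$, it tends to $f_y(w)$ whenever $|w|\ge s$. For each $\epsilon$, cancel its values on smaller multisets using Lemma 6.

This exhibits $f_y$ as a limit of real-valued diagonal automata of the stated size, with nodes tending to zero. Lemma 1 gives a real automaton for $f_y$ that is ASD over $\mathbb C$ and has nilpotent transition matrices. Since these commute, a real change of basis makes them all strictly upper triangular. ∎

### 4.2 Real border rank

The *real border rank* of a real tensor is the least $N$ such that it is a limit of sums of $N$ tensor products of real vectors.

**Theorem 8.** *Let $s\ge25$, $g\ge1$ and $1\le K\le g^{s-1}$ be integers, and let $n=16^{s(s+1)}g$. For Lebesgue-almost all vectors $y_{\ell j}\in\mathbb C^n$, the tensor*
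$$T(y)=\operatorname{Re}\sum_{j=1}^Ky_{1j}\otimes\cdots\otimes y_{sj}$$
*has real border rank greater than $sK/50$.*

*Proof.* See Appendix B. ∎

The complex rank of $T(y)$ is at most $2K$. Ballico (2013) and Ballico & Bernardi (2013) study the cost of non-real terms for the exact rank of symmetric tensors, when the rank is small compared with the degree. We need a bound that survives limits and holds for $K$ much larger than $n^{s-2}$. For fixed $s$, Theorem 8 allows $K$ up to a constant times $n^{s-1}$. This is the largest possible order, since every real tensor of this shape has rank at most $n^{s-1}$.

The proof is a variant of the substitution method (Pan, 1966; for border rank, Landsberg & Michałek, 2017), which eliminates terms by applying linear forms to the tensor factors. A linear form on $\mathbb R^n$ can be guaranteed to eliminate only $n-1$ terms, which is far too few. We instead differentiate the decomposition with respect to $y$, as in Terracini's lemma. This provides $2snK$ degrees of freedom. The obstruction is the one in Example 1: eliminating one real term uses up only one of the two real dimensions of a complex term. A combinatorial lemma divides the real terms among the tensor factors so that many complex terms survive in every factor.

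*Proof of Theorem 5.* Set
$$C=2s\cdot16^{s(s+1)},\qquad g=100\,C^{s-2},\qquad K=g^{s-1}.$$
Take $n$ and $y$ as in Theorem 8. Let $\Sigma=[s]\times[n]$, and let $y_j\in\mathbb C^\Sigma$ be the concatenation of $y_{1j},\dots,y_{sj}$. Since $m+1\le Cg$,
$$\binom{m+s-2}{s-2}\le(m+1)^{s-2}\le(Cg)^{s-2}=K/100 .$$
Proposition 7 gives an automaton $M$ for $f_y$ with $d\le2.02K$ states that satisfies claims 1 and 2. The bounds on $m$ and $d$ follow from $\log g=O(s^3)$.

Consider the multisets with exactly one symbol from each group $\{\ell\}\times[n]$. The values of $M$ on them are the entries of $T(y)$. The values of an $N$-state real diagonal automaton on them form a tensor of real rank at most $N$. By Theorem 8, $T(y)$ is at positive distance from the tensors of real rank at most $sK/50$. Since $sd/101\le sK/50$, claim 3 follows. ∎

## 5 Magnitudes and Phases

A complex weight has a magnitude and a phase. In DeBenedetto & Chiang's interpretation, DeepSets uses only magnitudes, and the sinusoidal position encodings of Vaswani et al. (2017) use only phases. Either restriction can be costly, even when the target is a polynomial in the symbol counts.

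**Theorem 9.** *For $s\ge25$ and $d$ as in Theorem 5, there is a real homogeneous polynomial $F(w)$ of degree $s$ with $D_{\mathbb C}(F)\le d$ and the following property. Suppose $F$ is a limit of $N$-state diagonal automata whose transition weights are either (a) all real and uniformly bounded, or (b) all of modulus one. Then $N>sd/101$, even if the initial and final weights are complex.*

*Proof.* Let $M=(\lambda,\mu,\rho)$ and $f$ be as in Theorem 5. The automaton with transition matrices $\exp\mu(a)$ is ASD over $\mathbb C$, and it computes
$$F(w)=\lambda\exp\Bigl(\sum_aw_a\mu(a)\Bigr)\rho=\sum_{|u|=s}f(u)\frac{w^u}{\prod_au_a!}.\tag{1}$$
The matrices $\exp\mu(a)-I$ are nilpotent, so $F$ is concentrated at $(1,\dots,1)$.

Take an approximating sequence of type (a) or (b). By passing to a subsequence and using Lemma 4, we may assume that all nodes tend to $(1,\dots,1)$. Lemma 1 gives equivalent automata $(\lambda_\nu,\mu_\nu,\rho_\nu)$ converging to an automaton $(\lambda',\mu',\rho')$ for $F$, all of whose eigenvalues are 1. The principal matrix logarithm is continuous there, so
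$$\lambda_\nu\prod_a(\log\mu_\nu(a))^{u_a}\rho_\nu\ \longrightarrow\ \lambda'\prod_a(\log\mu'(a))^{u_a}\rho'=f(u).$$
The last equality comes from comparing coefficients of the polynomial $F(w)=\lambda'\exp(\sum_aw_a\log\mu'(a))\rho'$ with (1).

The left side has the form $\sum_qc_q(\log x_q)^u$, with at most $N$ terms. In case (a), the vectors $\log x_q$ are real. In case (b), they are $i$ times real vectors, and for $|u|=s$ the factor $i^s$ can be absorbed into $c_q$. Taking real parts gives real diagonal automata with at most $N$ states that converge to $f$ on multisets of size $s$. Now apply claim 3 of Theorem 5. ∎

These bounds concern outputs that are linear in the automaton's forward weights $\lambda\prod_a\mu(a)^{w_a}$. They do not cover a nonlinear network applied after pooling.

## 6 Conclusion

For multiset automata with real eigenvalues and depth $s$, the worst-case cost of using real instead of complex diagonal approximations is a factor of $\Theta(s)$. So complex weights can save an unbounded factor in states even when there are no cycles. The examples are asymptotic, and we have not optimized the constants. We have not determined the worst-case factor for a fixed alphabet of more than one symbol. As a function of $d=D_{\mathbb C}(f)$ alone, our results show that it can be $\Omega((\log d)^{1/4})$ and is always at most $2d-1$.

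## A Proofs of Lemmas 1 and 4

*Proof of Lemma 1.* Let $f_\nu\to f$ be the approximating functions. Merge equal nodes, delete zero terms, and pass to a subsequence with a fixed number $N'\le N$ of nodes. The case $N'=0$ is trivial. Otherwise, the functions $w\mapsto x_q^w$ are linearly independent. Let $V_\nu$ be their span over $\mathbb K$. The shift operators on $V_\nu$ are simultaneously diagonalizable, with the nodes as joint eigenvalues.

The shift by $a$ is annihilated by $\prod_q(X-x_{qa})$, which is monic and has bounded coefficients. So a function in $V_\nu$ is determined by its values on the box $\{0,\dots,N'-1\}^\Sigma$. Moreover, the shifts by single symbols are uniformly bounded in the Euclidean norm on this box.

Choose an orthonormal basis of $V_\nu$ for that norm. Let $\mu_\nu(a)$ represent the shift by $a$, let $\rho_\nu$ represent $f_\nu$, and let $\lambda_\nu$ represent evaluation at the empty multiset. This automaton computes $f_\nu$. Its parameters are bounded, so a subsequence converges. If $f_\nu$ is real-valued, linear independence shows that its set of nodes is closed under conjugation. The basis can then be chosen real.

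The limit is ASD over $\mathbb K$ and computes $f$, so $D_{\mathbb K}(f)\le N$. Conversely, diagonalizing the approximants of an ASD automaton gives diagonal automata with bounded nodes. ∎

*Proof of Lemma 4.* Choose $e$ such that each $f_{p'}$ vanishes on $\mathfrak m_{p'}^e$. Choose a linear form $\sigma$ that is injective on the finite set consisting of the points $p'$ and the limits of the nodes. For the $\nu$-th automaton, put
$$A_\nu=(X-\sigma(p))^e\prod_{q:\,x_q\to p}(X-\sigma(x_q)),$$
$$B_\nu=\prod_{p'\ne p}(X-\sigma(p'))^e\prod_{q:\,x_q\not\to p}(X-\sigma(x_q)).$$
These converge to coprime monic polynomials. For large $\nu$, let $Q_\nu$ be the polynomial of degree less than $\deg(A_\nu B_\nu)$ that is 1 modulo $A_\nu$ and 0 modulo $B_\nu$. Its coefficients solve a linear system whose limit is invertible, so $Q_\nu$ converges to a polynomial $Q$ satisfying the limiting congruences.

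Let $f_\nu$ be the functional of the $\nu$-th automaton. The retained states compute $f_\nu\bigl(Q_\nu(\sigma(z))z^w\bigr)$. This tends to $f\bigl(Q(\sigma(z))z^w\bigr)=f_p(w)$. ∎

## B Proof of Theorem 8

We first prove two combinatorial lemmas. Then we turn a hypothetical approximation of $T(y)$ into an identity that can be differentiated, and use the lemmas to eliminate all its real terms. Throughout, $\epsilon=8^{-s}$, and parts of a partition may be empty.

### B.1 Partitioning the terms

The first lemma is a probabilistic relative of the covering theorem of Brace & Daykin (1971). Its proof uses induction on coordinates, in the manner of Talagrand (1995).

Fix $r\ge4$. For a family $\mathcal F$ of subsets of $[N]$, let $\operatorname{pr}(\mathcal F)$ be the probability that $S\in\mathcal F$, where $S$ contains each element independently with probability $2/r$.

**Lemma 10.** *Let $\mathcal F_1,\dots,\mathcal F_r$ be closed under taking subsets, and let $\alpha=\prod_\ell\operatorname{pr}(\mathcal F_\ell)$. Assign the elements of $[N]$ independently and uniformly to parts $S_1,\dots,S_r$. With probability at least $\alpha-2^{-r/2}$, every $S_\ell$ can be made a member of $\mathcal F_\ell$ by deleting at most one element.*

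*Proof.* We prove a stronger statement by induction on $N$. If deletion is forbidden in the parts indexed by $U\subseteq[r]$, then the probability of success is at least
$$2^{-|U|}\alpha-2^{-r/2}.\tag{2}$$
This is trivial if $\alpha=0$ or $|U|\ge r/2$, so assume otherwise. If $N=0$, success is then certain.

For $N>0$, define families of subsets of $[N-1]$ by
$$\mathcal F_\ell^0=\{S:S\in\mathcal F_\ell\},\qquad\mathcal F_\ell^1=\{S:S\cup\{N\}\in\mathcal F_\ell\}\subseteq\mathcal F_\ell^0 .$$
Write $\operatorname{pr}(\mathcal F_\ell^1)=(1-\beta_\ell)\operatorname{pr}(\mathcal F_\ell^0)$. Let $\beta\in[0,1]$ be the mean of the $\beta_\ell$, and let $\alpha_0=\prod_\ell\operatorname{pr}(\mathcal F_\ell^0)$. Then
$$\alpha=\alpha_0\prod_\ell(1-2\beta_\ell/r)\le\alpha_0\exp(-2\beta).$$

Suppose $\beta\le3/4$. When element $N$ goes to part $\ell$, apply the induction hypothesis with $\mathcal F^1_\ell$ in that part and $\mathcal F^0$ in the others. Averaging over $\ell$ gives success probability at least $2^{-|U|}\alpha_0(1-\beta)-2^{-r/2}$. By convexity, $\exp(-2\beta)\le1-\beta$ on $[0,3/4]$, so this is at least (2).

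Suppose $\beta>3/4$, so that $\alpha_0\ge4\alpha$. With probability $\gamma>1/2$, element $N$ goes to a part $\ell\notin U$. In that event, delete it, add $\ell$ to $U$, and apply the induction hypothesis with $\mathcal F^0$ in every part. The success probability is at least $\gamma(2^{-|U|-1}\alpha_0-2^{-r/2})$, which is again at least (2). ∎

**Lemma 11.** *Let $s\ge25$ and $N\le sK/50$. For $\ell\in[s-1]$ and $j\in[K]$, let $h_{\ell j}$ be a nonnegative, nondecreasing function on subsets of $[N]$. Suppose that for all $\ell$, $S$ and $q$,*
$$\sum_jh_{\ell j}(\varnothing)\le\epsilon K,\qquad\sum_j\bigl(h_{\ell j}(S\cup\{q\})-h_{\ell j}(S)\bigr)\le1 .$$
*Then there is a partition $S_1,\dots,S_{s-1}$ of $[N]$ such that at least $4^{-s}K$ indices $j$ satisfy $h_{\ell j}(S_\ell)\le9/5$ for every $\ell$.*

*Proof.* Let $r=\lfloor s/2\rfloor$ and $\mathcal F_{\ell j}=\{S:h_{\ell j}(S)\le4/5\}$. For a random set $S$ of density $2/r$,
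$$\sum_j\mathbb E\,h_{\ell j}(S)\le\epsilon K+\frac{2N}r\le\epsilon K+\frac K{12}\le0.09K .$$
Call $(\ell,j)$ *bad* if $\operatorname{pr}(\mathcal F_{\ell j})<3/4$. A bad pair has $\mathbb E\,h_{\ell j}(S)\ge1/5$, so each $\ell$ is in at most $0.45K$ bad pairs. Hence at least $K/10$ indices $j$ are in at most $(s-1)/2$ bad pairs. Each of these has at least $r$ values of $\ell$ for which $(\ell,j)$ is not bad.

By the pigeonhole principle, there are a set $I\subseteq[s-1]$ of size $r$ and a set $J_0$ of size at least $2^{-s}K/5$ such that $I\times J_0$ contains no bad pair.

Partition $[N]$ at random among the parts indexed by $I$. One element raises any single $h_{\ell j}$ by at most 1. So, by Lemma 10, each $j\in J_0$ satisfies $h_{\ell j}(S_\ell)\le9/5$ for all $\ell\in I$ with probability at least
$$(3/4)^r-2^{-r/2}\ge2^{-r},$$
where the inequality holds for all $r\ge4$. Some partition therefore works for at least $2^{-s-r}K/5$ indices.

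Put $S_\ell=\varnothing$ for $\ell\notin I$. Each such $\ell$ excludes at most $\epsilon K$ further indices, and $2^{-s-r}/5-s\epsilon\ge4^{-s}$. ∎

### B.2 Differentiating an approximation

We use the following standard facts (Basu et al., 2006).

- A first-order statement about ordered fields, with real constants, holds in $\mathbb R$ if and only if it holds in any given real closed extension of $\mathbb R$.
- A subset of $\mathbb R^P$ defined by a first-order formula is semialgebraic. If it has positive measure, it contains an open box.
- The field of Puiseux series over a real closed field is real closed.

Let $N=\lfloor sK/50\rfloor$. Suppose for contradiction that $T(y)$ has real border rank at most $N$ for a set of $y$ of positive measure. Then this holds on an open box in the $P=2snK$ real coordinates of $y$.

From now on, treat these coordinates as indeterminates $\theta_1,\dots,\theta_P$. Order $\mathbb R(\theta)$ so that $\theta$ is infinitesimally close to the center of the box, and let $k$ be its real closure. Let
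$$\mathbb F=\bigcup_{e\ge1}k((t^{1/e})),$$
with $t$ a positive infinitesimal. Write $\mathcal O$ for the series of nonnegative order in $t$, and $\mathfrak p$ for those of positive order. Thus $\mathcal O/\mathfrak p=k$.

The statement that every $T(y)$ in the box has approximations by $N$ products within every positive tolerance is first-order. Apply it in $\mathbb F$, at the point $\theta$, with tolerance $t$. We get vectors $x_{\ell q}\in\mathbb F^n$ such that
$$\operatorname{Re}\sum_{j=1}^Ky_{1j}\otimes\cdots\otimes y_{sj}\equiv\sum_{q=1}^Nx_{1q}\otimes\cdots\otimes x_{sq}\pmod{\mathfrak p}.\tag{3}$$
The entries of the $x_{\ell q}$ may have negative order. The $y_{\ell j}$ have entries in $k[i]$, which is a field because $k$ is ordered.

Each derivation $\partial/\partial\theta_b$ extends uniquely to $k$. Extend it coefficientwise to $\mathbb F$, and then to $\mathbb F[i]$. For $v\in\mathcal O^P$, the derivation $\partial_v=\sum_bv_b\,\partial/\partial\theta_b$ maps $\mathfrak p$ into $\mathfrak p$. So it can be applied to congruences such as (3).

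For a finite set $\Phi\subset\mathbb F$, define
$$W(\Phi)=\{v\bmod\mathfrak p:\ v\in\mathcal O^P,\ \partial_v\varphi=0\text{ for all }\varphi\in\Phi\}\subseteq k^P .$$

**Lemma 12.** *$W(\varnothing)=k^P$, and $W(\Phi\cup\Psi)$ is a subspace of $W(\Phi)$ of codimension at most $|\Psi|$.*

*Proof.* Each condition $\partial_v\varphi=0$ is one linear equation in $v$ over $\mathbb F$. So it suffices to show that, for any subspace $V\subseteq\mathbb F^P$, the reduction of $V\cap\mathcal O^P$ has dimension $\dim V$.

Write a basis of $V$ as the rows of a matrix. Choose a maximal square submatrix whose determinant has least order, and multiply on the left by its inverse. By Cramer's rule, the new matrix has entries in $\mathcal O$, and it contains an identity submatrix. Its rows therefore generate $V\cap\mathcal O^P$ over $\mathcal O$ and have independent reductions. ∎

### B.3 Choosing blocks

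Set $R=16^s$ and $n_\ell=R^\ell g$, so that $n=Rn_s$. We will restrict the $\ell$-th tensor factor to a block $B_\ell\subseteq[n]$ of $n_\ell$ coordinates. The restricted vectors $y_{\ell j}$ and $x_{\ell q}$ have $(2K+N)n_\ell\le sKn_\ell$ entries in total. Here and below, real and imaginary parts count as separate entries. Since $2s/R\le\epsilon$,
$$sK\sum_{e<\ell}n_e\le\epsilon Kn_\ell,\qquad sK\sum_{e\le s}n_e\le\epsilon Kn.\tag{4}$$

A vector $v\in k^P$ has the same shape as $y$, so it consists of vectors $v_{\ell j}\in k[i]^n$. For $B\subseteq[n]$, let $\pi_{\ell,B}(v)=(v_{\ell j}|_B)_{j\in[K]}$. Dimensions are over $k$ unless stated otherwise.

Choose the blocks in the order $B_s,\dots,B_1$. At stage $\ell$, let $\Phi_\ell^+$ consist of the entries of all $y_{ej}|_{B_e}$ and $x_{eq}|_{B_e}$ with $e>\ell$. By (4) and Lemma 12, $W(\Phi_\ell^+)$ has codimension at most $\epsilon Kn$.

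Split $[n]$ into $n/n_\ell$ blocks of size $n_\ell$. For each block $B$, the codimension of $\pi_{\ell,B}W(\Phi_\ell^+)$ is the dimension of the space of linear equations of $W(\Phi_\ell^+)$ that involve only the coordinates kept by $\pi_{\ell,B}$. These spaces are independent for disjoint blocks. So we can choose $B_\ell$ such that, writing $\pi_\ell=\pi_{\ell,B_\ell}$,
$$\operatorname{codim}\pi_\ell W(\Phi_\ell^+)\le\epsilon Kn_\ell.\tag{5}$$
Hereafter $y_{\ell j}$ and $x_{\ell q}$ denote the restrictions to $B_\ell$. Congruence (3) still holds.

For a $k$-subspace $V\subseteq(k[i]^{B_\ell})^K$, put
$$V^{[j]}=\{u_j:\ (u_1,\dots,u_K)\in V,\ u_1=\dots=u_{j-1}=0\}\subseteq k[i]^{B_\ell}.$$
This operation preserves inclusions, and $\sum_j\dim V^{[j]}=\dim V$.

For $S\subseteq[N]$, let $X_\ell(S)$ consist of the entries of the $x_{\ell q}$ with $q\in S$. For $\ell<s$, define
$$V_\ell(S)=\pi_\ell W\bigl(\Phi_\ell^+\cup X_\ell(S)\bigr),\qquad h_{\ell j}(S)=2-\frac{\dim V_\ell(S)^{[j]}}{n_\ell}.$$
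These functions are nonnegative and nondecreasing. Inequality (5) gives the first hypothesis of Lemma 11. Adding an element to $S$ adds at most $n_\ell$ entries to $X_\ell(S)$, so Lemma 12 gives the second.

We obtain a partition $S_1,\dots,S_{s-1}$ of $[N]$ and a set $J\subseteq[K]$ with $|J|\ge4^{-s}K$ such that
$$\dim V_\ell(S_\ell)^{[j]}\ge n_\ell/5\qquad\text{for all }j\in J,\ \ell<s.\tag{6}$$

### B.4 Eliminating the real terms

Since $K\le g^{s-1}$, we can give the indices $j$ distinct labels $(a_1(j),\dots,a_{s-1}(j))\in[g]^{s-1}$. Let $\mathbf e_1,\dots,\mathbf e_g$ be the standard basis of $k[i]^g$.

We construct derivations $\Delta_1,\dots,\Delta_{s-1}$ in this order. At stage $\ell$, let $\Phi_\ell^-$ consist of the entries of all $\Delta_ey_{ej}$ and $\Delta_ex_{eq}$ with $e<\ell$. By (4), $|\Phi_\ell^-|\le\epsilon Kn_\ell$. Thus
$$V=\pi_\ell W\bigl(\Phi_\ell^-\cup\Phi_\ell^+\cup X_\ell(S_\ell)\bigr)$$
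has codimension at most $\epsilon Kn_\ell$ in $V_\ell(S_\ell)$. In passing from $V_\ell(S_\ell)^{[j]}$ to $V^{[j]}$, at most $10\epsilon K$ indices $j$ lose more than $n_\ell/10$ dimensions. Remove these indices from $J$. By (6), the remaining ones satisfy
$$\dim V^{[j]}\ge n_\ell/10\ge4g .$$

We claim that there is a $k[i]$-linear map $\psi_\ell:k[i]^{B_\ell}\to k[i]^g$ that maps $V^{[j]}$ onto $k[i]^g$ for every remaining $j\in J$. For a single $j$, the space $V^{[j]}$ contains $2g$ vectors that are independent over the field $k[i]$. We can send them to $\mathbf e_1,i\mathbf e_1,\dots,\mathbf e_g,i\mathbf e_g$. So surjectivity is a nonempty Zariski-open condition on $\psi_\ell$, viewed over $k$. Since $k$ is infinite, finitely many such conditions can be met together.

There is now a vector $(u_{\ell1},\dots,u_{\ell K})\in V$ with
$$\psi_\ell(u_{\ell j})=\mathbf e_{a_\ell(j)}\qquad\text{for all }j\in J.\tag{7}$$
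To find it, go through $J$ in increasing order. At each $j$, correct the $j$-th component by adding an element of $V$ whose earlier components vanish.

By the definition of $V$, this vector is the projected reduction of some $v\in\mathcal O^P$ such that $\partial_v$ annihilates $\Phi_\ell^-\cup\Phi_\ell^+\cup X_\ell(S_\ell)$. Set $\Delta_\ell=\partial_v$. Then $\Delta_\ell y_{\ell j}\equiv u_{\ell j}\pmod{\mathfrak p}$ for all $j\in[K]$.

After all $s-1$ stages,
$$|J|\ge(4^{-s}-10s\epsilon)K>\epsilon K.\tag{8}$$

Apply $\Delta_1,\dots,\Delta_{s-1}$ to (3) in turn. Each $\Delta_\ell$ acts only on the $\ell$-th tensor factor, because it annihilates the earlier factors (whose entries are in $\Phi_\ell^-$) and the later ones (whose entries are in $\Phi_\ell^+$). The right side becomes
$$\sum_q\Delta_1x_{1q}\otimes\cdots\otimes\Delta_{s-1}x_{s-1,q}\otimes x_{sq}.$$
This is exactly zero: each $q$ lies in some $S_\ell$, and then $\Delta_\ell x_{\ell q}=0$. Therefore
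$$\operatorname{Re}\sum_j\Delta_1y_{1j}\otimes\cdots\otimes\Delta_{s-1}y_{s-1,j}\otimes y_{sj}\equiv0\pmod{\mathfrak p}.$$

Define $\Phi_s^-$ as above. Apply any $\partial_v$ with $v\in\mathcal O^P$ that annihilates $\Phi_s^-$, and reduce modulo $\mathfrak p$. With $U_j=u_{1j}\otimes\cdots\otimes u_{s-1,j}$, we find that the $k$-linear map
$$\Lambda:(u_1,\dots,u_K)\longmapsto\operatorname{Re}\sum_jU_j\otimes u_j,\qquad u_j\in k[i]^{B_s},$$
vanishes on $\pi_sW(\Phi_s^-)$. By (4) and Lemma 12,
$$\operatorname{rank}\Lambda\le\epsilon Kn_s .$$

On the other hand, (7) shows that $\psi_1\otimes\cdots\otimes\psi_{s-1}$ sends the $U_j$ with $j\in J$ to distinct basis tensors. So these $U_j$ are independent over $k[i]$. The map $\Lambda$ is a direct sum of $n_s$ copies of
$$(c_1,\dots,c_K)\longmapsto\operatorname{Re}\sum_jc_jU_j,\qquad c_j\in k[i].$$
The image of this last map contains every $\operatorname{Re}U_j$ and $\operatorname{Im}U_j$. Its $k[i]$-span therefore contains every $U_j$, so the image has dimension at least $|J|$. By (8),
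$$\operatorname{rank}\Lambda\ge|J|\,n_s>\epsilon Kn_s .$$
This contradiction proves Theorem 8. ∎
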